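# Query Answering in Disjunctive Datalog with Existential Quantifiers: Decidability and Data Complexity by Gluing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datalog$^{\exists,\vee}$ extends Datalog with disjunction and existential quantifiers in rule heads. Alviano, Faber, Leone and Manna showed that conjunctive query answering is decidable for weakly guarded programs of this language. They also showed that its data complexity is EXP-complete for weakly guarded programs, coNP-complete for guarded programs, and in LOGSPACE for linear programs with atomic queries. Their first two upper bounds rest on results about guarded first-order logic, and the third on an analysis of infinite instantiation trees. We give a short, self-contained proof of this classification. Decidability and the coNP and EXP bounds follow from one elementary gluing lemma, with no tree decompositions, query rewriting, automata, or results about guarded logics. The linear case follows from closure under unions and renamings, which gives the sharper known bound AC$_0$. Proofs of the lower bounds are included.

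**Keywords:** Datalog, Existential Rules, Guardedness, Decidability, Complexity

## 1 Introduction

Rule-based languages are a common way to add domain knowledge to a database. In ontology-based query answering (QA), a Boolean conjunctive query $q$ is evaluated in all models of a database $D$ and a program $P$. The language Datalog$^{\exists,\vee}$ of Alviano et al. (2012) lets $P$ describe both alternatives and unnamed individuals. For example, the rules

$$\mathtt{original}(X)\vee\mathtt{copy}(X)\leftarrow\mathtt{doc}(X),\qquad \exists Y\ \mathtt{source}(X,Y)\leftarrow\mathtt{copy}(X),\qquad \mathtt{doc}(Y)\leftarrow\mathtt{source}(X,Y)$$

say that a document is an original or a copy of some document.

QA is undecidable for unrestricted programs. The main result of Alviano et al., stated there as a series of theorems, is the following classification for programs based on guards.

**Main Theorem.** *For finite Datalog$^{\exists,\vee}$ programs and Boolean conjunctive queries:*

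1. *QA is decidable for weakly guarded programs, and hence for guarded, multi-linear and linear programs.*
2. *For guarded programs, the data complexity is coNP-complete. Hardness holds without existential quantifiers, both for a monadic-linear program with an acyclic query and for a multi-linear program with an atomic query.*
3. *For weakly guarded programs, the data complexity is EXP-complete. Hardness holds for a disjunction-free program with an atomic query.*
4. *For linear programs and atomic queries, the data complexity is in AC$_0$, and hence in LOGSPACE.*

In part 4, Alviano et al. proved the LOGSPACE bound, and the improvement to AC$_0$ is due to Gottlob et al. (2012). All these statements are therefore known. Our contribution is a simpler proof, in three steps.

▶ We observe that two instances satisfying the same small queries about their common terms can be united without changing the small queries true on either side.

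▶ We deduce a finite certificate for non-entailment. The same certificate gives decidability, the coNP bound and the EXP bound. Only the set of constants held fixed differs.

▶ For linear programs and atomic queries, we observe that there is a greatest model falsifying the query. Its symmetry gives the AC$_0$ bound.

The established proofs of the upper bounds in parts 1–3 pass through more expressive logics. Alviano et al. invoke Bárány, Gottlob and Otto (2010). That work replaces the query by a union of acyclic queries, justifies the replacement by unravelling, and builds on Grädel's (1999) decision procedure for the guarded fragment. Later treatments (Bourhis et al. 2013, 2016) also draw on guarded negation logic (Bárány, ten Cate and Segoufin 2011; Bárány, ten Cate and Otto 2012). Kappelmann (2019) gives a direct resolution procedure for guarded rules and quantifier-free queries, with a completeness proof based on tree-like chases.

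Several of our ingredients are borrowed. The closest precedent is Bienvenu et al. (2013), who translate ontology-mediated queries into disjunctive Datalog using types that list all queries no larger than $q$, and who attach models to the database. Related devices are the query predicates of Bárány, Benedikt and ten Cate (2018) and the patterns of Rudolph et al. (2014). Type elimination goes back to Pratt (1979), and building models from locally consistent types is standard for the guarded fragment (Andréka et al. 1998; Grädel 1999). Closure of the models of a linear program under unions is already used by Alviano et al.

The saving comes from how these ingredients are combined. We witness each type by a small finite instance, which need not be a model, and we glue in the whole witness. A type then never changes after it has been introduced. So the query has to be checked only in the initial instance, and the shape of the final model never has to be examined.

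## 2 The Language

This section fixes the notation and recalls the classes of programs.

### 2.1 Programs and Queries

A *term* is a constant, a null or a variable. Constants and nulls are *ground*, and there are countably infinitely many of each. An *instance* is a possibly infinite set of ground atoms. A *database* is a finite instance without nulls. We write $\mathsf{terms}(\cdot)$ for the set of terms occurring in an object.

A *rule* has the form

$$\exists\mathbf Y\ \ \mathbf h_1\vee\dots\vee\mathbf h_m\ \leftarrow\ \mathbf a_1,\dots,\mathbf a_n\qquad(m\ge1),$$

where the atoms contain no nulls. The variables of the body are its *∀-variables*. The remaining variables, listed in $\mathbf Y$, are its *∃-variables*. A *program* is a finite set of rules.

A *Boolean conjunctive query* (BCQ) is an existentially closed, nonempty conjunction of atoms without nulls. It is *atomic* if it has one atom, and *acyclic* if its hypergraph is acyclic.

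### 2.2 Semantics

A *match* of a query in an instance $I$ is an assignment of ground terms to its variables that sends all its atoms into $I$. The query is *true* in $I$ if it has a match there.

A *trigger* is a rule of $P$ together with an assignment $\sigma$ of ground terms to its ∀-variables. It is *over* a set $S$ if all values of $\sigma$ lie in $S$. It is *active* in $I$ if $\sigma$ sends the body into $I$. An *outcome* of the trigger is obtained from one head atom by applying $\sigma$ and assigning arbitrary ground terms to the ∃-variables.

An instance is a *model* of $P$ if it contains an outcome of every trigger active in it. A *countermodel* is a model of $P$ that contains $D$ and falsifies $q$. We write $P\cup D\models q$ if there is no countermodel, and QA is the problem of deciding this. In *data complexity*, $P$ and $q$ are fixed and $D$ is the input.

We assume that all bodies are nonempty: otherwise, put one fresh nullary atom in each empty body and in $D$. We consider only atoms whose predicates occur in $P$ or $q$, since the others are irrelevant.

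### 2.3 Guard-Based Classes

A program is *guarded* if each rule has a body atom, its *guard*, containing all its ∀-variables. It is *multi-linear* if every body atom is a guard, and *linear* if every body is a single atom. It is *monadic-linear* if it is linear and all head predicates are unary.

A *position* is an argument place of a predicate. Following Calì et al. (2008), the *affected* positions form the least set with this property: a position is affected if, in some head atom, it holds an ∃-variable, or a ∀-variable that occurs in the body only at affected positions. A ∀-variable is *unaffected* if it occurs in the body at some unaffected position.

A program is *weakly guarded* if each rule has a body atom, its *weak guard*, containing all its ∀-variables except possibly unaffected ones. Guarded programs are weakly guarded.

## 3 Views and Saturated Instances

Fix $P$ and $q$. Let $k$ be the number of atoms of $q$, and let $w\ge1$ bound all arities. Fix also a finite set $C$ of constants that includes those of $P$ and $q$.

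A *renaming* is a permutation of the ground terms that fixes each element of $C$. Renamings preserve being a model of $P$ and the truth value of $q$. A *scope* is a finite set $S\supseteq C$ of ground terms. It is *narrow* if $|S\setminus C|\le w$. Each ground atom $\mathbf a$ has the narrow scope

$$[\mathbf a]=C\cup\mathsf{terms}(\mathbf a).$$

**Definition 1.** A *test over* a scope $S$ is an existentially closed conjunction of at most $k$ atoms, whose terms come from $S$ and from a fixed list of $kw$ variables. A *view* is a scope paired with a set of tests over it. We write $\mathsf{view}(S,I)$ for $S$ paired with the set of all tests over $S$ that are true in $I$.

Every ground atom with terms in $S$ is a test over $S$. So is $q$, once its variables are taken from the fixed list.

The next lemma is the only place where we take a query apart.

**Lemma 1 (Gluing).** *Suppose that $\mathsf{terms}(I)\cap\mathsf{terms}(J)\subseteq S$ and $\mathsf{view}(S,I)=\mathsf{view}(S,J)$. Then*

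$$\mathsf{view}(T,I\cup J)=\mathsf{view}(T,I)\quad\text{for every scope }T\subseteq S\cup\mathsf{terms}(I).$$

*By symmetry, the same holds with $I$ and $J$ exchanged.*

*Proof.* A test true in $I$ is true in $I\cup J$. Conversely, let $h$ be a match in $I\cup J$ of a test $\psi$ over $T$. Take the atoms of $\psi$ that $h$ sends into $J$, and replace in them each variable $X$ having $h(X)\in S$ by $h(X)$. Call the result $\psi'$.

Since $T\cap\mathsf{terms}(J)\subseteq S$, the query $\psi'$ is a test over $S$. It is true in $J$, so it has a match $g$ in $I$. The variables of $\psi'$ are sent by $h$ into $\mathsf{terms}(J)\setminus S$, which is disjoint from $\mathsf{terms}(I)$. They therefore do not occur in the other atoms of $\psi$, which $h$ sends into $I$. Using $g$ on these variables and $h$ on all others gives a match of $\psi$ in $I$. ∎

We next consider instances that satisfy the rules on a single scope.

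**Definition 2.** Let $F$ be a set of views. An instance $I$ is *$F$-saturated on* a scope $S$ if

- $q$ is false in $I$, and
- every trigger over $S$ that is active in $I$ has an outcome $\mathbf b\in I$ with $\mathsf{view}([\mathbf b],I)\in F$.

Such an instance is called an *$F$-witness* for $\mathsf{view}(S,I)$.

Witnesses can always be taken small.

**Lemma 2.** *Every $F$-witness for a view with scope $S$ contains an $F$-witness for the same view with at most $B(|S|)$ atoms, where $B$ is a polynomial computable from $P$ and $q$.*

*Proof.* Let $I$ be the witness. For each active trigger over $S$, choose an outcome $\mathbf b$ as in Definition 2. For each test true in $I$ that is over $S$ or over one of the chosen scopes $[\mathbf b]$, keep the image of one match. Discard all other atoms. The views from these scopes are unchanged, and in particular each $\mathbf b$ is kept. So the result is still a witness.

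Suppose there are $p$ predicates and at most $v$ variables per rule. Over a scope of size $s$ there are at most $N(s)=(1+p(s+kw)^w)^k$ tests and at most $|P|(s+1)^v$ triggers. Hence we can take $B(s)=k\,N(s+w)\,(1+|P|(s+1)^v)$. ∎

We now repeatedly discard the views that have no witness.

> **Procedure 1 (view elimination).**
> Let $F_0$ be the set of all views with narrow scope.
> Let $F_{i+1}$ be the set of views in $F_i$ that have an $F_i$-witness.
> When $F_{i+1}=F_i$, stop and return $F^*=F_i$.

**Lemma 3.** *Procedure 1 stops. The set $F^*$ is closed under renamings, and each of its members has an $F^*$-witness. A finite table representing $F^*$ up to renaming is computable from $P$, $q$ and $C$. For fixed $P$ and $q$, this takes time $2^{\mathrm{poly}(|C|)}$.*

*Proof.* By induction, each $F_i$ is closed under renamings. It is therefore represented by the table of its members whose scopes lie in $C\cup\{\varphi_1,\dots,\varphi_w\}$, for fixed nulls $\varphi_j$. There are at most $2^{w+N(|C|+w)}$ such views, and every round but the last removes one. The stopping condition gives the $F^*$-witnesses.

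To decide whether a view with scope $S$ has an $F_i$-witness, try all instances with at most $B(|S|)$ atoms over $S$ and $wB(|S|)$ further nulls. This suffices by Lemma 2 and closure under renamings. For fixed $P$ and $q$ there are $2^{\mathrm{poly}(|C|)}$ candidates. Checking a candidate $I$ means enumerating triggers, outcomes, tests and matches. This takes a number of steps and table lookups polynomial in $|I|+|S|$. ∎

## 4 Decidability

We now show that saturation on the terms of the database is enough to guarantee a countermodel. Put $S_0=C\cup\mathsf{terms}(D)$.

**Theorem 1.** *Suppose that $P$ is guarded, or that $P$ is weakly guarded and $\mathsf{terms}(D)\subseteq C$. Then $P\cup D\not\models q$ if and only if some instance $I\supseteq D$ with at most $B(|S_0|)$ atoms is $F^*$-saturated on $S_0$.*

*Proof.* ($\Rightarrow$) Let $M$ be a countermodel. If all views of $M$ from narrow scopes lie in $F_i$, then $M$ is $F_i$-saturated on every scope, so these views lie in $F_{i+1}$. By induction they lie in $F^*$, and $M$ is $F^*$-saturated on $S_0$. Now apply Lemma 2. The atoms of $D$ are kept because they are tests over $S_0$.

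($\Leftarrow$) We enlarge the finite instance $I$ step by step. We also maintain a set $M\subseteq I$ and a first-in first-out queue of scopes. Initially $M=D$ and the queue contains $S_0$. The invariant is:

> Every scope $T$ enqueued so far lies in $C\cup\mathsf{terms}(I)$. Moreover, $\mathsf{view}(T,I)$ has an $F^*$-witness and has not changed since $T$ was enqueued.

While the queue is nonempty, remove its first scope $S$ and proceed as follows.

1. Take a finite $F^*$-witness $J$ for $\mathsf{view}(S,I)$, using Lemma 2. Rename its terms outside $S$ to fresh nulls. It remains a witness, because $F^*$ is closed under renamings.
2. Replace $I$ by $I\cup J$.
3. For every trigger over $S$ that is active in $J$, choose an outcome $\mathbf b\in J$ with $\mathsf{view}([\mathbf b],J)\in F^*$. Add $\mathbf b$ to $M$ and enqueue $[\mathbf b]$.

By Lemma 1, the views from the earlier scopes are unchanged. By its symmetric form, $\mathsf{view}([\mathbf b],I\cup J)=\mathsf{view}([\mathbf b],J)$. This view lies in $F^*$ and so has an $F^*$-witness. The invariant is thus preserved. Each step enqueues finitely many scopes, so every enqueued scope is eventually processed.

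Let $I$ and $M$ now denote the unions over all steps. A match uses finitely many atoms, so the views from enqueued scopes are unchanged in the limit too. In particular the test $q$ is still false in $I$, and hence in $M$. Furthermore:

$(*)$ *If $\mathbf a\in M$, then every trigger over $[\mathbf a]$ that is active in $M$ has an outcome in $M$.*

Indeed, $[\mathbf a]$ is contained in some enqueued scope $S$. The instantiated body atoms of the trigger are tests over $S$ that are true in $I$. They therefore belong to the witness $J$ used when $S$ was processed, and step 3 added an outcome to $M$.

If $P$ is guarded, every trigger active in $M$ is over $[\mathbf a]$, where $\mathbf a\in M$ is the image of its guard. By $(*)$, $M$ is a countermodel.

If $P$ is weakly guarded and $\mathsf{terms}(D)\subseteq C$, let $M'$ consist of the atoms of $M$ that have only elements of $C$ at unaffected positions. Then $D\subseteq M'\subseteq M$. A trigger active in $M'$ sends its unaffected variables into $C$. It is therefore over $[\mathbf a]$, where $\mathbf a$ is the image of its weak guard, and by $(*)$ it has an outcome $\mathbf b\in M$. An unaffected position of a head atom holds a constant of $P$ or an unaffected variable, so $\mathbf b\in M'$. Hence $M'$ is a countermodel. ∎

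**Example 1.** Let $P$ consist of the rule $\exists Z\ \mathtt e(Y,Z)\leftarrow\mathtt e(X,Y)$, and let $D=\{\mathtt e(0,1)\}$, $q=\exists X\ \mathtt e(X,X)$ and $C=\emptyset$. The instance

$$I=\{\mathtt e(0,1),\ \mathtt e(1,\varphi_1),\ \mathtt e(\varphi_1,\varphi_2)\}$$

is not a model, but it is $F^*$-saturated on $\{0,1\}$. The only active trigger over this scope has the outcome $\mathtt e(1,\varphi_1)$. Thanks to the third atom, the view from $\{1,\varphi_1\}$ is the same as in the infinite path extending $I$. That path is a countermodel, so this view lies in $F^*$.

Part 1 of the Main Theorem now follows.

**Theorem 2.** *QA is decidable for weakly guarded programs.*

*Proof.* Let $C$ be the set of constants of $P$, $q$ and $D$. Compute $F^*$ by Lemma 3. Then check the condition of Theorem 1 on the finitely many instances with at most $B(|S_0|)$ atoms over $S_0$ and $wB(|S_0|)$ further nulls. ∎

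## 5 Complexity Analysis

This section proves parts 2–4 of the Main Theorem. We use three textbook facts:

- 3-SAT is NP-complete.
- EXP equals alternating polynomial space (Chandra et al. 1981).
- A fixed first-order sentence can be evaluated on a database in AC$_0$ (Abiteboul et al. 1995).

The reductions follow known ones and are included to make the proof complete.

### 5.1 Guarded Programs

For guarded programs, $C$ need not contain the constants of the database.

**Theorem 3.** *The data complexity of QA for guarded programs is in coNP. It is coNP-hard, without ∃-variables, for (i) a monadic-linear program with an acyclic query, and (ii) a multi-linear program with an atomic query.*

*Proof.* Let $C$ be the set of constants of $P$ and $q$. The table for $F^*$ is then independent of $D$. So the instance in Theorem 1 is a certificate of non-entailment that has polynomial size and can be checked in polynomial time.

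For hardness, we turn a 3-CNF formula $\phi$ into a database that has a countermodel exactly when $\phi$ is satisfiable.

(i) We adapt the reduction of Schaerf (1993); see also Calvanese et al. (2006). The program is $\mathtt t(X)\vee\mathtt f(X)\leftarrow\mathtt{var}(X)$. The query is the existential closure of the star-shaped, hence acyclic, conjunction

$$\bigwedge_{i=1}^3\big(\mathtt p_i(Z,X_i)\wedge\mathtt f(X_i)\wedge\mathtt n_i(Z,Y_i)\wedge\mathtt t(Y_i)\big).$$

The database contains $\mathtt f(0)$, $\mathtt t(1)$, and $\mathtt{var}(x)$ for each variable $x$ of $\phi$. For each clause $c$, list its unnegated variables as $x_1,x_2,x_3$, padding with $0$. List its negated variables as $y_1,y_2,y_3$, padding with $1$. Add the atoms $\mathtt p_i(c,x_i)$ and $\mathtt n_i(c,y_i)$.

A satisfying assignment, recorded in $\mathtt t$ and $\mathtt f$, extends $D$ to a countermodel. Conversely, given a countermodel, make $x$ true exactly when $\mathtt t(x)$ holds. Every false variable then satisfies $\mathtt f$, so a falsified clause would give a match of the query.

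(ii) This reduction is that of Alviano et al. (2012). The query is $\mathtt{clash}$, and the program is

$$\begin{aligned}
\mathtt s(X_1,Y_1)\vee\mathtt s(X_2,Y_2)\vee\mathtt s(X_3,Y_3)&\leftarrow\mathtt{cl}(X_1,Y_1,X_2,Y_2,X_3,Y_3),\\
\mathtt{clash}&\leftarrow\mathtt s(X,Y),\ \mathtt s(Y,X).
\end{aligned}$$

A clause $\ell_1\vee\ell_2\vee\ell_3$ is stored as $\mathtt{cl}(\ell_1,\bar\ell_1,\ell_2,\bar\ell_2,\ell_3,\bar\ell_3)$, where $\bar\ell$ is the complement of $\ell$. A satisfying assignment gives the countermodel $D\cup\{\mathtt s(\ell,\bar\ell):\ell\text{ is true}\}$. Conversely, in a countermodel, the literals $\ell$ for which $\mathtt s(\ell,\bar\ell)$ holds meet every clause and include no complementary pair. ∎

### 5.2 Weakly Guarded Programs

Here $C$ grows with the database, and the table for $F^*$ has exponential size.

**Theorem 4.** *The data complexity of QA for weakly guarded programs is in EXP. It is EXP-hard for a disjunction-free program with an atomic query.*

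*Proof.* For fixed $P$ and $q$, the algorithm of Theorem 2 computes $F^*$ in exponential time and then checks exponentially many instances of polynomial size. This gives membership.

For hardness, we simulate an alternating machine, as Calì et al. (2008) do. Fix an alternating polynomial-space machine for an EXP-complete language. We may assume that it has one cyclic tape of polynomial length $s\ge3$. We may also assume that every configuration has two successors, numbered $0$ and $1$, with halting configurations being their own successors.

Write a configuration as a cyclic word in which the scanned letter also carries the state. Letter $j$ of successor $e$ is then a function $\delta_e$ of letters $j-1$, $j$ and $j+1$. For all letters $a,b,c$ and all $e\in\{0,1\}$, take the following rules, where $\mathbf n$ stands for $\mathtt{next}(X,Y_0,Y_1)$:

$$\begin{aligned}
\exists Y_0Y_1\ \mathbf n&\leftarrow\mathtt{cell}_a(X,Z),\\
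\mathtt{cell}_{\delta_e(a,b,c)}(Y_e,Z_2)&\leftarrow\mathbf n,\ \mathtt{adj}(Z_1,Z_2,Z_3),\ \mathtt{cell}_a(X,Z_1),\ \mathtt{cell}_b(X,Z_2),\ \mathtt{cell}_c(X,Z_3),\\
\mathtt{acc}(X)&\leftarrow\mathtt{cell}_a(X,Z)\qquad\text{if $a$ carries an accepting state},\\
\mathtt{acc}(X)&\leftarrow\mathbf n,\ \mathtt{cell}_a(X,Z),\ \mathtt{acc}(Y_e)\qquad\text{if $a$ carries an existential state},\\
\mathtt{acc}(X)&\leftarrow\mathbf n,\ \mathtt{cell}_a(X,Z),\ \mathtt{acc}(Y_0),\ \mathtt{acc}(Y_1)\qquad\text{if $a$ carries a universal state}.
\end{aligned}$$

The positions of $\mathtt{adj}$ and the second position of each $\mathtt{cell}_a$ are unaffected. So each rule is linear or has $\mathbf n$ as a weak guard.

Let $a_0\cdots a_{s-1}$ be the initial configuration and let $o$ be a new constant. The database contains $\mathtt{adj}(j-1,j,j+1)$ and $\mathtt{cell}_{a_j}(o,j)$ for all $j$ modulo $s$. The query is $\mathtt{acc}(o)$.

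In any model, if the $\mathtt{cell}$ atoms at a term $t$ include those describing a configuration from which the machine accepts, then $\mathtt{acc}(t)$ holds. This follows by induction on the height of an accepting computation. Hence acceptance implies entailment.

Conversely, take the full computation tree, with root $o$ and distinct nulls as its other nodes. Describe it by $\mathtt{next}$ and $\mathtt{cell}$ atoms, and put $\mathtt{acc}$ on exactly the nodes from which the machine accepts. Together with $D$ this is a model, and it is a countermodel if the input is not accepted. ∎

### 5.3 Linear Programs with Atomic Queries

This case needs neither views nor the construction of Section 4.

**Theorem 5.** *The data complexity of QA for linear programs and atomic queries is in AC$_0$.*

*Proof.* Let $U$ be the union of all models of $P$ that falsify $q$. Each body is a single atom, so a trigger active in $U$ is active in one of these models and has an outcome there. Thus $U$ is a model. Since $q$ is a single atom, it is false in $U$. Therefore

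$$P\cup D\models q\iff D\not\subseteq U.$$

Let $C$ be the set of constants of $P$ and $q$. Renamings permute the models that falsify $q$, so they preserve $U$. Hence membership of an atom in $U$ depends only on its *pattern*: its predicate, the equalities among its arguments, and the equalities between its arguments and elements of $C$.

There are finitely many patterns, each described by equalities and inequalities. So one first-order sentence, depending only on $P$ and $q$, says that $D$ has an atom whose pattern does not occur in $U$. ∎

This sentence can be computed by applying Theorem 2 to one single-atom database for each pattern.

### 5.4 Discussion

Table 1 collects the bounds for atomic (AQ), acyclic (ACQ) and arbitrary (CQ) Boolean conjunctive queries.

**Table 1.** Data complexity of QA for disjunctive programs.

| Programs | Queries | $\{\vee\}$ | $\{\exists,\vee\}$ |
|---|---|---|---|
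| (Monadic-)linear | AQ | in AC$_0$ | in AC$_0$ |
| (Monadic-)linear | ACQ, CQ | coNP-complete | coNP-complete |
| Multi-linear | AQ, ACQ, CQ | coNP-complete | coNP-complete |
| Guarded | AQ, ACQ, CQ | coNP-complete | coNP-complete |
| Weakly guarded | AQ, ACQ, CQ | coNP-complete | EXP-complete |

Every entry follows from Theorems 3–5, except membership in coNP in the last row. For that entry there are no ∃-variables, so a countermodel remains one when restricted to atoms over the constants of $P$ and $D$. This restriction can be guessed and checked in polynomial time.

Alviano et al. also tabulate bounds for disjunction-free programs, which they quote from Calì et al. (2008, 2009). Those bounds are not part of the theorem proved here.

The difference between coNP and EXP comes down to the choice of $C$. A guard contains every term that a trigger uses, apart from the constants of the program. Database constants can then be renamed like nulls, and one fixed table serves all databases. A weak guard may omit database constants, so these must belong to every scope.
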